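\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{tikz}
\renewcommand{\phi}{\varphi}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{Navigability with Few Instructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Deuser and Naumov axiomatized restricted navigability for an agent who has no memory and cannot tell some rooms of a maze apart. Their examples use two instructions, but their completeness proof uses exponentially many. This article asks what happens when the number of instructions is bounded.

It shows that, over $n$ views, their axioms are complete for mazes with at most $k$ instructions if $k\ge 2^n$ and incomplete if $k<2^{n-5}$. It also determines the complexity of validity when the set of views is a part of the input. The problem is $\Pi^p_2$-complete with no bound on the instructions, PSPACE-complete with one instruction, and EXPTIME-complete for each fixed bound $k\ge 2$. For such a bound, every axiom scheme that is sound and closed under splitting of views is already derivable, and every complete system based on Modus Ponens has exponentially long axioms.
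\end{abstract}

\section{Introduction}

A robot is limited not only in what it can see, but also in what it can do. It may have just two commands, such as ``left'' and ``right''. In this article we study how the number of available instructions affects the general laws of navigation.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=stealth,room/.style={circle,draw,inner sep=2pt}]
\node[room] (a0) at (90:1.8) {$a_0$};
\node[room] (b0) at (30:1.8) {$b_0$};
\node[room] (a1) at (-30:1.8) {$a_1$};
\node[room] (b1) at (-90:1.8) {$b_1$};
\node[room] (a2) at (-150:1.8) {$a_2$};
\node[room] (b2) at (150:1.8) {$b_2$};
\draw[->] (a0) -- node[above right] {$0,1,2$} (b0);
\draw[->] (b0) -- node[right] {$0$} (a1);
\draw[->] (a1) -- node[below right] {$0,1,2$} (b1);
\draw[->] (b1) -- node[below left] {$1$} (a2);
\draw[->] (a2) -- node[left] {$0,1,2$} (b2);
\draw[->] (b2) -- node[above left] {$2$} (a0);
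\draw[dashed] (b0) -- (b1) -- (b2) -- (b0);
\end{tikzpicture}
\caption{System $T_0$. An instruction with no arrow halts the agent.}\label{ring figure}
\end{center}
\end{figure}

Consider system $T_0$ in Figure~\ref{ring figure}. It has three rooms $a_0,a_1,a_2$, three hallways $b_0,b_1,b_2$, and three instructions. The agent recognizes each room, but all hallways present her with the same {\em view} $b$. She has no memory, so her strategy must prescribe a single instruction for each view. Such strategies are called {\em amnesic}.

\subsection{Restricted Navigability}

For sets of views $A$, $B$, and $C$, Deuser and Naumov~\cite{dn17} write $A\rhd_B C$ if some amnesic strategy is guaranteed to bring the agent from $A$ to $C$ while keeping her in $B$ until she arrives. We often omit braces when listing these sets. In system $T_0$ we have $a_0\rhd_{a_0,b}a_1$ and $a_1\rhd_{a_1,b}a_2$. Yet the agent cannot navigate from $a_0$ to $a_2$, because the two legs of the trip need different instructions at view $b$. No such conflict arises when the subscripts are disjoint:
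$$
A\rhd_B C\to(C\rhd_D E\to A\rhd_{B\cup D}E),\quad\mbox{where }B\cap D=\varnothing.
$$
It is proven in~\cite{dn17} that this Transitivity axiom and five others capture all properties of restricted navigability that hold in every system.

\subsubsection{Transitivity by Pigeonhole}

It is no accident that $T_0$ has three instructions. With indices taken modulo 3, it falsifies the formula
\begin{equation}\label{ring formula}
\bigwedge_{i<3} a_i\rhd_{a_i,b}a_{i+1}\;\to\;\bigvee_{i<3} a_i\rhd_{a_i,a_{i+1},b}a_{i+2}.
\end{equation}
No system with two instructions does so. Indeed, two of the three strategies given by the premise would agree at $b$, and these two could be merged into one. Thus, a shortage of instructions restores some of the transitivity that is lost with memory.

Both example mazes in~\cite{dn17} have two instructions. The canonical system of that article, on the other hand, names its instructions by triples of disjoint sets of views. There are $4^n$ such triples over $n$ views. Formula~(\ref{ring formula}) shows that the difference matters. We therefore ask how many instructions the completeness theorem needs, and what the logic is like when there are fewer.

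\subsubsection{How Many Instructions Are Needed?}

Our answer to the first question is $\Theta(2^n)$. The axioms are complete for systems with at most $k$ instructions when $k\ge 2^n$ (Theorem~\ref{upper theorem}) and are incomplete when $k<2^{n-5}$ (Theorem~\ref{lower theorem}).

The upper bound comes from a new canonical system whose instructions are simply sets of views. Many navigation tasks share the same instruction in this system, and the point of the proof is that the sharing creates no new abilities.

For the lower bound, the obvious approach is to use statements $a\rhd_a C$ with pairwise incomparable sets $C$. By Sperner's theorem, this gives only order $2^n/\sqrt n$. We remove the factor $\sqrt n$ by using tasks whose destination encodes the number of their starting views.

\subsubsection{Logic of Few Instructions}

For a fixed $k\ge 2$, one might hope to regain completeness by adding a few principles like~(\ref{ring formula}). We show that this cannot be done in either of two natural ways. First, the six axioms remain axioms if a view is split into several views. Every principle that stays valid for $k$ instructions under all such splittings is already provable (Theorem~\ref{scheme theorem}). Second, if Modus Ponens is the only rule, then some of the new axioms must contain $2^{\Omega(n)}$ different navigability statements (Theorem~\ref{long theorem}).

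The logics also differ computationally. Table~\ref{complexity table} summarizes Theorem~\ref{unbounded theorem} and Theorem~\ref{bounded theorem}. Although the language has no nested modalities, with two instructions it is as hard as propositional dynamic logic.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
Number of instructions & Validity problem\\ \hline
one & PSPACE-complete\\
at most $k$, for a fixed $k\ge 2$ & EXPTIME-complete\\
unbounded & $\Pi^p_2$-complete
\end{tabular}
\caption{Complexity when the set of views is a part of the input.}\label{complexity table}
\end{table}

\subsection{Literature Review}

The closest work is~\cite{dn17}, from which we take the language, the semantics, and the axioms. Our chains in Section~\ref{chains section} are a stand-alone form of the increasing sequence of sets used in its completeness proof. The same authors axiomatized unrestricted navigability with and without perfect recall~\cite{dn18} and studied plans with bounded recall~\cite{dn20}. As far as we know, neither the number of instructions needed for completeness nor the complexity of the logic in~\cite{dn17} has been studied before.

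In Wang's logic of knowing how~\cite{w15}, and in Li and Wang's extension of it with intermediate constraints~\cite{lw17}, a plan is a fixed sequence of instructions. Areces et al.~\cite{abccdf26} recently proved that satisfiability in the former logic is NP-complete. They observed that the witnessing plans play no role in satisfiability. In our setting, all lower bounds come from the interaction between witnessing strategies. Amnesic strategies have also been studied in alternating-time logic, where Schobbens~\cite{s04} analyzed model checking. In that problem the system is given, while we quantify over all systems.

Bounded domains are known to have a similar effect in database theory. For example, Bravo, Fan, and Ma~\cite{bfm07} showed that attributes with finite domains raise the implication problem for conditional inclusion dependencies from PSPACE-complete to EXPTIME-complete. Our proof of Theorem~\ref{long theorem} follows the method for ruling out axiomatizations of bounded arity used by Casanova, Fagin, and Papadimitriou~\cite{cfp84}. Encoding space-bounded computations in logics of programs goes back to Fischer and Ladner~\cite{fl79} and to Sistla and Clarke~\cite{sc85}. Unlike their languages, ours has no next-step operator, and each of its statements chooses its own strategy.

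\subsection{Article Outline}

Sections~\ref{syntax section} through~\ref{axioms section} recall the logical system. Section~\ref{chains section} describes how strategies are merged. Section~\ref{completeness section} and Section~\ref{incompleteness section} prove the two bounds on the number of instructions. Section~\ref{additional section} discusses additional axioms, and Section~\ref{complexity section} establishes the complexity results. Section~\ref{conclusion section} lists the questions that remain.

\section{Syntax}\label{syntax section}

Throughout the article, $V$ is a finite set of views, $n=|V|$, and $k$ is a positive integer.

\begin{definition}
An atom is an expression $A\rhd_B C$, where $A,B,C\subseteq V$. Formulae are built from atoms by means of $\neg$ and $\to$.
\end{definition}

The other Boolean connectives are the usual abbreviations. In computational problems, the input consists of set $V$ and a formula in which all sets are listed explicitly.

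\section{Semantics}\label{semantics section}

\begin{definition}
A system is a tuple $(S,o,I,\{\to_i\}_{i\in I})$ consisting of a set of states $S$, a function $o:S\to V$, a nonempty set of instructions $I$, and binary relations $\to_i$ on $S$. It is a $k$-system if $|I|\le k$. A strategy is a function $s:V\to I$.
\end{definition}

These are the epistemic transition systems of~\cite{dn17}. Set $S$ may be empty or infinite, and an instruction may have many outcomes or none. We call $o(w)$ the view of state $w$. A view is {\em observed} if it belongs to $o(S)$.

An {\em $s$-path} is a nonempty finite or infinite sequence of states $w_0,w_1,\dots$ in which $w_j\to_{s(o(w_j))}w_{j+1}$ for all consecutive elements. It is {\em maximal} if it is not a proper prefix of another $s$-path. Each $s$-path extends to a maximal one.

\begin{definition}\label{wins}
Strategy $s$ wins $(B,C)$ at state $w$ if each maximal $s$-path $w_0,w_1,\dots$ with $w_0=w$ has an index $j$ such that $o(w_j)\in C$ and $o(w_l)\in B$ for all $l<j$.
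\end{definition}

\begin{definition}\label{sat}
A witness for $A\rhd_B C$ is a strategy that wins $(B,C)$ at each state whose view is in $A$. An atom is true in a system if it has a witness. The connectives are interpreted classically.
\end{definition}

A formula is {\em valid} if it is true in all systems and {\em $k$-valid} if it is true in all $k$-systems. Duplicating an instruction does not change the truth of any atom. Thus, we may assume that a $k$-system has exactly $k$ instructions. Note also that $v\rhd_\varnothing\varnothing$ is true if and only if view $v$ is not observed.

\begin{lemma}\label{step}
Let $s$ win $(B,C)$ at $w$. Then $o(w)\in B\cup C$. If $o(w)\notin C$, then there is a state $w'$ such that $w\to_{s(o(w))}w'$, and $s$ wins $(B,C)$ at each such state.
\end{lemma}
\begin{proof}
The first statement holds because some maximal $s$-path starts at $w$. Let $o(w)\notin C$. Then the index in Definition~\ref{wins} is positive for each maximal $s$-path from $w$. Hence, a state $w'$ exists. To see that $s$ wins at $w'$, prepend $w$ to any maximal $s$-path from $w'$.
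\end{proof}

\section{Axioms}\label{axioms section}

We write $\vdash\phi$ if $\phi$ is derivable by Modus Ponens from propositional tautologies and the following axioms of Deuser and Naumov:
\begin{enumerate}
\item Reflexivity: $A\rhd_B C$, where $A\subseteq C$,
\item Augmentation: $A\rhd_B C\to(A\cup D)\rhd_B(C\cup D)$,
\item Transitivity: $A\rhd_B C\to(C\rhd_D E\to A\rhd_{B\cup D}E)$, where $B\cap D=\varnothing$,
\item Early Bird: $A\rhd_B C\to A\rhd_{B\setminus C}C$,
\item Trivial Path: $A\rhd_\varnothing B\to(A\setminus B)\rhd_\varnothing\varnothing$,
\item Path to Nowhere: $A\rhd_B\varnothing\to A\rhd_\varnothing\varnothing$.
\end{enumerate}

\begin{theorem}[Deuser and Naumov~\cite{dn17}]\label{dn theorem}
$\vdash\phi$ if and only if $\phi$ is valid.
\end{theorem}

\section{Tasks and Chains}\label{chains section}

We first put atoms into a normal form.

\begin{definition}\label{task}
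A task over a set $W\subseteq V$ is a triple $(A,B,C)$ of subsets of $W$ such that $A\subseteq B$, $B\cap C=\varnothing$, and $C\neq\varnothing$. We identify it with the atom $A\rhd_B C$.
\end{definition}

\begin{lemma}\label{normal form}
Let $W$ be the set of observed views of a system. For an atom $A\rhd_B C$, let $A'=(A\cap W)\setminus C$, $B'=(B\cap W)\setminus C$, and $C'=C\cap W$.
\begin{enumerate}
\item If $A'=\varnothing$, then the atom is true.
\item If $A'\neq\varnothing$ and $(A',B',C')$ is not a task, then the atom is false.
\item Otherwise, the atom has the same truth value as the task $(A',B',C')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only views from $W$ occur on paths. Every strategy wins $(B,C)$ at states with views in $C$. Also, the index in Definition~\ref{wins} can be taken to be that of the first visit to $C$. Thus, $A\rhd_B C$ and $A'\rhd_{B'}C'$ have the same witnesses, which gives items 1 and 3. Suppose that $A'\neq\varnothing$ and a witness exists. All views in $A'$ are observed and lie outside $C'$. Hence, $A'\subseteq B'$ by Lemma~\ref{step} and $C'\neq\varnothing$ by Definition~\ref{wins}. This gives item 2.
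\end{proof}

A chain assembles a trip from tasks, working backwards from the destination.

\begin{definition}\label{chain}
Given a set $G$ and tasks $(A_1,B_1,C_1),\dots,(A_r,B_r,C_r)$, where $r\ge 0$, let
$$
G_0=G,\qquad G_i=G_{i-1}\cup A_i,\qquad R_i=B_i\setminus G_{i-1}.
$$
The tasks form a chain for $E\rhd_F G$ if $E\subseteq G_r$ and, for each $i$, we have $C_i\subseteq G_{i-1}$ and $R_i\subseteq F$. The chain is disjoint if sets $R_1,\dots,R_r$ are pairwise disjoint.
\end{definition}

Deleting the tasks for which $A_i\subseteq G_{i-1}$ turns any disjoint chain into a disjoint chain of length at most $n$ for the same atom.

\begin{lemma}\label{merge}
Suppose that the tasks of a chain for $E\rhd_F G$ have witnesses $s_1,\dots,s_r$ in some system, and that $s_i$ and $s_j$ agree on $R_i\cap R_j$ for all $i$ and $j$. Then $E\rhd_F G$ is true in this system. In particular, this holds for any disjoint chain of true tasks.
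\end{lemma}
\begin{proof}
Choose a strategy $s$ that agrees with $s_i$ on $R_i$ for each $i$. We show by induction on $i$ that $s$ is a witness for $G_i\rhd_F G$. This is clear for $i=0$.

For the induction step, it is enough to consider a maximal $s$-path whose first view is in $A_i$. Strategy $s_i$ wins $(B_i,C_i)$ at its first state. Suppose that $s_i$ wins $(B_i,C_i)$ at a state of the path whose view is outside $G_{i-1}$. Since $C_i\subseteq G_{i-1}$, Lemma~\ref{step} shows that this view is in $R_i$, where $s$ and $s_i$ agree. By the same lemma, the path has a next state, and $s_i$ wins $(B_i,C_i)$ there.

This cannot continue forever, for we would obtain an infinite $s_i$-path from $A_i$ that misses $C_i$. Hence, the path reaches $G_{i-1}$ through views in $R_i\subseteq F$. The induction hypothesis applies to the rest of the path.
\end{proof}

\section{Completeness}\label{completeness section}

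Fix a set $W\subseteq V$ and a set $P$ of tasks over $W$. In this section we construct a system $T(W,P)$ with $2^{|W|}$ instructions. A task over $W$ will be true in it exactly when it has a disjoint chain of tasks from $P$.

\subsection{Instructions}

The instructions of $T(W,P)$ are the subsets of $W$. Informally, by giving instruction $J$ at view $v$, the agent asks to be moved to some view in $J\cup\{v\}$. Whether $v$ itself belongs to $J$ makes no difference to this request. We use the spare bit to mark the starting views of a task.

\begin{definition}\label{lambda}
The standard strategy of a task $\tau=(A,B,C)$ is
$$
\lambda_\tau(v)=
\begin{cases}
B\cup C, & \mbox{if } v\in A,\\
(B\cup C)\setminus\{v\}, & \mbox{otherwise}.
\end{cases}
$$
\end{definition}

Thus, for each $v\in B$,
\begin{equation}\label{decode}
\lambda_\tau(v)\cup\{v\}=B\cup C,\qquad\mbox{and}\qquad v\in\lambda_\tau(v)\mbox{ if and only if }v\in A.
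\end{equation}

\subsection{States and Transitions}

A state consists of a guess about the agent's strategy and a sequence of views that she will be shown for as long as the guess is right.

\begin{definition}\label{walk}
For a strategy $s$, an $s$-walk is a nonempty finite or infinite sequence $v_0,v_1,\dots$ of views from $W$ such that $v_{j+1}\in s(v_j)\cup\{v_j\}$ for all consecutive elements. A task $\tau=(A,B,C)$ captures this walk if the walk is infinite and there is an index $j$ such that
\begin{enumerate}
\item $v_j\in A$,
\item $v_l\in B$ and $s(v_l)=\lambda_\tau(v_l)$ for all $l\ge j$.
\end{enumerate}
An $s$-walk is free if no task in $P$ captures it.
\end{definition}

Finite walks are free, and so are nonempty suffixes of free walks. Fix a cyclic order on $W$. Let $next(v,J)$ be the first view after $v$ in this order that belongs to $J\cup\{v\}$. If $J\subseteq\{v\}$, then it is $v$ itself.

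\begin{definition}\label{canonical}
The states of $T(W,P)$ are the pairs $(s,\pi)$, where $s$ is a strategy and $\pi$ is a free $s$-walk. The view of $(s,\pi)$ is the first element $v$ of $\pi$. An instruction $J$ leads from $(s,\pi)$ to the single state $(s,\pi')$, where
\begin{enumerate}
\item $\pi'$ is $\pi$ without its first element, if $J=s(v)$ and $\pi$ has at least two elements,
\item $\pi'$ is the one-element walk $next(v,J)$, otherwise.
\end{enumerate}
\end{definition}

The set of observed views of this system is $W$. In both cases of Definition~\ref{canonical}, the new view belongs to $J\cup\{v\}$.

\subsection{Chains Imply Truth}

\begin{lemma}\label{P true}
Each task in $P$ is true in $T(W,P)$. So is each atom that has a disjoint chain of tasks from $P$.
\end{lemma}
\begin{proof}
Let $\tau=(A,B,C)\in P$. Consider the maximal $\lambda_\tau$-path from a state $(s,\pi)$ whose view is in $A\subseteq B$. This path is infinite. By~(\ref{decode}), each view from $B$ on it is followed by a view from $B\cup C$. Thus, it suffices to show that the path cannot stay in $B$ forever. Suppose that it does.

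\noindent{\em Case I:} all transitions of the path are of the first kind in Definition~\ref{canonical}. Then $\pi$ is the sequence of views of the path, and $s$ agrees with $\lambda_\tau$ on all of them. Hence, $\tau$ captures $\pi$, although $\pi$ is free.

\noindent{\em Case II:} some transition is of the second kind. From then on, all walks have one element, so all later transitions are also of the second kind. By~(\ref{decode}), the views then run through $B\cup C$ in cyclic order. This is a contradiction, since $C$ is nonempty and disjoint from $B$.

The second statement now follows from Lemma~\ref{merge}.
\end{proof}

\subsection{Truth Implies Chains}

\begin{lemma}\label{true chain}
If $E\subseteq W$ and $E\rhd_F G$ is true in $T(W,P)$, then this atom has a disjoint chain of tasks from $P$.
\end{lemma}
\begin{proof}
Let $s$ be a witness. Using the notation of Definition~\ref{chain}, choose tasks $\tau_i=(A_i,B_i,C_i)\in P$ one after another, for as long as possible, subject to the conditions
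\begin{equation}\label{greedy}
C_i\subseteq G_{i-1},\qquad R_i\subseteq F,\qquad A_i\nsubseteq G_{i-1},\qquad s=\lambda_{\tau_i}\mbox{ on }R_i.
\end{equation}
Sets $G_i$ strictly increase, so the process stops after some number $r\ge 0$ of steps. The next two claims finish the proof.

\begin{claim}
Sets $R_1,\dots,R_r$ are pairwise disjoint.
\end{claim}
\noindent{\em Proof of Claim.}
Suppose that $v\in R_i\cap R_j$, where $i<j$. By (\ref{decode}) and (\ref{greedy}),
$$
B_i\cup C_i=s(v)\cup\{v\}=B_j\cup C_j.
$$
Choose $a\in A_j\setminus G_{j-1}$. Then $a\in R_j$, and so $a\in\lambda_{\tau_j}(a)=s(a)$. Also, $a\in(B_i\cup C_i)\setminus G_{i-1}$, and this set is equal to $R_i$ because $C_i\subseteq G_{i-1}$. Hence, $a\in s(a)=\lambda_{\tau_i}(a)$. By~(\ref{decode}), we get $a\in A_i\subseteq G_{j-1}$, contrary to the choice of $a$. \qed

\begin{claim}
$E\subseteq G_r$.
\end{claim}
\noindent{\em Proof of Claim.}
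Suppose that $e\in E\setminus G_r$. Consider the directed graph on $W\setminus G_r$ with an edge from $v$ to $u$ whenever $u\in s(v)\cup\{v\}$. Every walk $\pi$ from $e$ in this graph is an $s$-walk that avoids $G$. If $\pi$ is free, then $(s,\pi)$ is a state with view $e$, and the views of the maximal $s$-path from this state begin with $\pi$. Since $s$ wins $(F,G)$ at this state, such a walk $\pi$ must be finite and lie in $F$.

Finite walks are free. Thus, all views reachable from $e$ in the graph are in $F$. Choose a strongly connected component $R$ that is reachable from $e$ and has no outgoing edges. Then $R\subseteq F$. Each vertex has a loop, so there is an infinite walk from $e$ that visits every view of $R$ infinitely often. This walk is not free. Hence, some task $\tau=(A,B,C)\in P$ captures it. By Definition~\ref{walk},
$$
A\nsubseteq G_r,\qquad R\subseteq B,\qquad s=\lambda_\tau\mbox{ on }R.
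$$
Take any $v\in R$. By~(\ref{decode}), the graph has an edge from $v$ to each view in $(B\cup C)\setminus G_r$. No edge leaves $R$, so
$$
(B\cup C)\setminus G_r\subseteq R\subseteq B\setminus G_r.
$$
Since $B\cap C=\varnothing$, it follows that $C\subseteq G_r$ and $B\setminus G_r=R$. Therefore, $\tau$ satisfies conditions~(\ref{greedy}) for $i=r+1$, and the process could not have stopped.
\end{proof}

\subsection{The Final Step}

\begin{theorem}\label{upper theorem}
If $k\ge 2^n$, then $\vdash\phi$ for each $k$-valid formula $\phi$.
\end{theorem}
\begin{proof}
If $\nvdash\phi$, then $\phi$ is false in some system $T$ by Theorem~\ref{dn theorem}. Let $W$ be the set of observed views of $T$, and let $P$ be the set of all tasks over $W$ that are true in $T$. Each of these tasks is true in $T(W,P)$ by Lemma~\ref{P true}. Conversely, a task over $W$ that is true in $T(W,P)$ is true in $T$ by Lemma~\ref{true chain} and Lemma~\ref{merge}. Hence, the two systems agree on all atoms by Lemma~\ref{normal form}. Therefore, $\phi$ is false in the $k$-system $T(W,P)$.
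\end{proof}

\section{Incompleteness}\label{incompleteness section}

We now show that the bound in Theorem~\ref{upper theorem} is optimal up to a constant factor. Let $n\ge 6$ and $m=n-3$. Write $V=\{a,b,c\}\cup N$, where $N=\{0,\dots,m-1\}$. Define
$$
\mathcal A=\{A\subseteq N\;|\;|A|\mbox{ is even and }|A|\in N\setminus A\}.
$$
For each even $\ell<m$, this family has $\binom{m-1}{\ell}$ sets of size $\ell$. Hence, $|\mathcal A|=2^{m-2}=2^{n-5}$. Let $P$ consist of the tasks
\begin{eqnarray*}
\tau_A&=&(A\cup\{a\},\;A\cup\{a,b\},\;\{|A|\}),\quad\mbox{for }A\in\mathcal A,\\
\rho_d&=&(\{d\},\;\{d,c\},\;\{a\}),\quad\mbox{for }d\in N.
\end{eqnarray*}

\begin{lemma}\label{small sets}
Let $\ell\in N$, and let $E\rhd_F\ell$ be true in $T(V,P)$. Then $|E|\le\ell+3$. If $c\notin F$, then $|E|\le\ell+2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{true chain}, the atom has a disjoint chain of tasks from $P$. Views $b$ and $c$ belong to none of the sets $G_i$. Thus, the chain contains at most one task of the form $\tau_A$ and at most one of the form $\rho_d$. It contains none of the latter if $c\notin F$.

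If the chain is empty, then $|E|\le 1$. Otherwise, $C_1\subseteq\{\ell\}$. Hence, the first task is $\tau_A$ for a set $A$ of size $\ell$, and $|G_1|=\ell+2$. A task $\rho_d$ adds at most one more view.
\end{proof}

\begin{lemma}\label{differ at b}
Suppose that a system $T$ agrees with $T(V,P)$ on all atoms. If $A,A'\in\mathcal A$ are distinct, then any witnesses for $\tau_A$ and $\tau_{A'}$ in $T$ differ at view $b$.
\end{lemma}
\begin{proof}
Suppose that two such witnesses agree at $b$. Let $\ell=|A|$ and $\ell'=|A'|$. We may assume that $\ell\le\ell'$.

There is a view $x\in A'\setminus(A\cup\{\ell\})$. Indeed, if $\ell=\ell'$, then $\ell\notin A'$ and $A'\nsubseteq A$. If $\ell<\ell'$, then $|A'|\ge\ell+2$ by parity. Note that $x\neq\ell'$ because $\ell'\notin A'$.

\noindent{\em Case I:} $\ell'\in A\cup\{\ell\}$. Then $\tau_A,\tau_{A'}$ is a chain for
$$
(A\cup\{a,\ell,x\})\rhd_{V\setminus\{c\}}\ell,
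$$
and the set on the left has $\ell+3$ elements.

\noindent{\em Case II:} $\ell'\notin A\cup\{\ell\}$. Then $\tau_A,\rho_{\ell'},\tau_{A'}$ is a chain for
$$
(A\cup\{a,\ell,\ell',x\})\rhd_V\ell,
$$
and the set on the left has $\ell+4$ elements.

In both cases, the only overlap between the sets $R_i$ is view $b$, which is shared by the first and the last of them. All tasks of $P$ are true in $T$ by Lemma~\ref{P true}. Hence, the displayed atom is true in $T$ by Lemma~\ref{merge}. But it is false in $T(V,P)$ by Lemma~\ref{small sets}.
\end{proof}

\begin{theorem}\label{lower theorem}
If $k<2^{n-5}$, then there is a $k$-valid formula $\phi$ such that $\nvdash\phi$.
\end{theorem}
\begin{proof}
The assumption implies that $n\ge 6$. Let $\theta$ be the conjunction of all atoms and negated atoms that are true in $T(V,P)$. Then $\nvdash\neg\theta$ by Theorem~\ref{dn theorem}. By Lemma~\ref{P true} and Lemma~\ref{differ at b}, a system satisfying $\theta$ has at least $|\mathcal A|=2^{n-5}$ instructions. Therefore, $\neg\theta$ is $k$-valid.
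\end{proof}

\section{Additional Axioms}\label{additional section}

In this section $k\ge 2$. We prove two restrictions on the form of the missing axioms.

\subsection{Schemes}

Let $V'$ be a finite set and $h:V'\to V$. By $\phi^h$ we mean the formula over $V'$ obtained by replacing each set in $\phi$ with its preimage under $h$. Informally, view $v$ is split into the views $h^{-1}(v)$.

Preimages commute with Boolean operations. Hence, this replacement preserves every axiom scheme that is written with set variables and Boolean operations and whose side conditions are inclusions or equalities. All axioms in Section~\ref{axioms section} have this form. By the next theorem, any further scheme of this form that is $k$-valid over all finite sets of views is redundant.

\begin{theorem}\label{scheme theorem}
Let $k\ge 2$. If $\phi^h$ is $k$-valid for each finite set $V'$ and each $h:V'\to V$, then $\vdash\phi$.
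\end{theorem}
\begin{proof}
Suppose that $\nvdash\phi$. By Theorem~\ref{upper theorem}, formula $\phi$ is false in a system $T$ with a finite set of instructions $I=\{0,\dots,t-1\}$. Let $V'=V\times I$, and let $h$ be the first projection. Define a 2-system $T'$ with states $S\times I$, where the view of $(w,i)$ is $(o(w),i)$. Instruction 0 leads from $(w,i)$ to $(w,(i+1)\bmod t)$. Instruction 1 leads from $(w,i)$ to each state $(w',0)$ such that $w\to_i w'$. It suffices to show that an atom $\alpha$ is true in $T$ if and only if $\alpha^h$ is true in $T'$.

Given a witness $s$ for $\alpha$, let $s'(v,i)=1$ exactly when $i=s(v)$. The first components of a maximal $s'$-path form a maximal $s$-path in which each element is repeated finitely many times. Hence, $s'$ is a witness for $\alpha^h$.

Given a witness $s'$ for $\alpha^h$, let $s(v)$ be the least $i$ such that $s'(v,i)=1$, or $0$ if there is none. Consider a maximal $s$-path $w_0,w_1,\dots$. There is a maximal $s'$-path from $(w_0,0)$ whose first components follow this path with repetitions. It either follows the whole path, or follows it up to some $w_j$ and then repeats $w_j$ forever. In both cases, the condition of Definition~\ref{wins} for the $s'$-path implies the corresponding condition for the $s$-path. Hence, $s$ is a witness for $\alpha$.
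\end{proof}

\subsection{Length of Axioms}

\begin{theorem}\label{long theorem}
Let $k\ge 2$ and $t=\lfloor n/(2k+1)\rfloor\ge 1$. Suppose that adding a set $\Delta$ of $k$-valid axioms makes every $k$-valid formula derivable by Modus Ponens. Then some formula in $\Delta$ contains more than $k^t$ different atoms.
\end{theorem}
\begin{proof}
Choose a set $L=\{a_1,\dots,a_t\}$ of $t$ views and $kt$ disjoint pairs of views outside $L$. Selecting one view from each pair gives $2^{kt}>k^t$ pairwise incomparable sets. Let $\mathcal Y$ consist of $k^t+1$ of them. The formula
\begin{equation}\label{long formula}
\bigwedge_{Y\in\mathcal Y}a_1\rhd_L Y\;\to\;\bigvee_{Y,Y'\in\mathcal Y,\;Y\neq Y'}a_1\rhd_L(Y\cap Y')
\end{equation}
is $k$-valid. Indeed, the witnesses for some two sets $Y$ and $Y'$ agree on $L$. Under either of them, the first view outside $L$ on a maximal path from $a_1$ lies in both $Y$ and $Y'$.

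For $\mathcal Z\subseteq\mathcal Y$ and a surjection $g:I^t\to\mathcal Z$, define a system $T_{\mathcal Z}$ with instruction set $I$ as follows. Each word over $I$ of length $j<t$ is a state with view $a_{j+1}$. In addition, each view other than $a_1$ has a {\em dead} state, with no outgoing transitions. Instruction $i$ leads from a word $u$ to the word $ui$ if $|u|<t-1$. If $|u|=t-1$, then it leads to all dead states with views in $g(ui)$.

In this system, $A\rhd_B C$ is true exactly when $A\subseteq C$, or when $A\setminus C=\{a_1\}$ and one of the following holds:
\begin{enumerate}
\item $a_1,\dots,a_{j-1}\in B$ and $a_j\in C$ for some $j\le t$,
\item $L\subseteq B$ and $Y\subseteq C$ for some $Y\in\mathcal Z$.
\end{enumerate}
We build $T_{\mathcal Y}$ with $k+1$ instructions and each $T_{\mathcal Y\setminus\{Y\}}$ with $k$ instructions. By the above description, an atom distinguishes $T_{\mathcal Y}$ from at most one of these $k^t+1$ systems with $k$ instructions. Thus, every $k$-valid formula with at most $k^t$ atoms is true in $T_{\mathcal Y}$.

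If all formulae in $\Delta$ were of this kind, then all derivable formulae would be true in $T_{\mathcal Y}$. However, formula~(\ref{long formula}) is false there, because the sets in $\mathcal Y$ are pairwise incomparable.
\end{proof}

\section{Complexity}\label{complexity section}

\subsection{No Bound on Instructions}

\begin{theorem}\label{unbounded theorem}
The validity problem is $\Pi^p_2$-complete.
\end{theorem}
\begin{proof}
To certify that $\phi$ is not valid, guess a set $W\subseteq V$ and an assignment of truth values to the atoms of $\phi$ that makes $\phi$ false. Check that the assignment respects items 1 and 2 of Lemma~\ref{normal form}. Replace each remaining atom with its task from item 3, and let $P$ be the set of tasks coming from atoms that are assigned ``true''. Finally, check that no task coming from an atom assigned ``false'' has a disjoint chain of tasks from $P$. This last test is in coNP, since chains of length at most $n$ suffice.

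A system falsifying $\phi$ yields a successful guess by Lemma~\ref{normal form} and Lemma~\ref{merge}. Conversely, if a guess is successful, then $T(W,P)$ falsifies $\phi$ by Lemmas~\ref{normal form}, \ref{P true}, and~\ref{true chain}. Hence, validity is in $\Pi^p_2$.

For hardness, we use the $\Pi^p_2$-complete problem of evaluating $\forall\bar x\,\exists\bar y\,\chi$, where $\chi$ is in conjunctive normal form~\cite{wr76}. Let $V$ consist of a view $g$, the set $E$ of clauses of $\chi$, and one view for each unordered pair of occurrences of complementary literals. For an occurrence $p$ of a literal in a clause $c$, let $K_p$ be the set of the pairs containing $p$, and let
$$
\tau_p=(\{c\},\;\{c\}\cup K_p,\;\{g\}).
$$
Consider a set $O$ of occurrences. By Lemmas~\ref{merge}, \ref{P true}, and~\ref{true chain}, the formula $\bigwedge_{p\in O}\tau_p\to E\rhd_V g$ is valid if and only if $E\rhd_V g$ has a disjoint chain of these tasks. No pair belongs to any set $G_i$. Thus, such a chain exists exactly when one can select from $O$ an occurrence in each clause so that no two selected occurrences are complementary.

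For a literal $z$, let $\theta_z$ be the conjunction of $\tau_p$ over all occurrences $p$ of $z$. The formula
$$
\bigwedge_{x\in\bar x}(\theta_x\vee\theta_{\neg x})\wedge\bigwedge_{y\in\bar y}(\theta_y\wedge\theta_{\neg y})\;\to\;E\rhd_V g
$$
is valid if and only if it is valid for each choice of one disjunct per variable $x$. By the previous paragraph, this means that $\forall\bar x\,\exists\bar y\,\chi$ is true.
\end{proof}

\subsection{Upper Bounds for $k$ Instructions}

We use two known results. Satisfiability is in EXPTIME for the modal $\mu$-calculus~\cite{ej99} and in PSPACE for linear temporal logic~\cite{sc85}. In both logics we treat views as propositional letters and a set of views as their disjunction.

\begin{lemma}\label{membership}
For each fixed $k$, the $k$-validity problem is in EXPTIME. For $k=1$, it is in PSPACE.
\end{lemma}
\begin{proof}
Let $I=\{0,\dots,k-1\}$. The states at which a strategy $s$ wins $(B,C)$ are defined by
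$$
Win_s(B,C)=\mu X.\,C\vee\Big(B\wedge\bigwedge_{v\in V}\big(v\to\langle s(v)\rangle\top\wedge[s(v)]X\big)\Big).
$$
To look for a countermodel to $\phi$, go through all assignments to its atoms that make it false. For each of them, go through all ways of choosing a strategy $s_j$ for every atom $A_j\rhd_{B_j}C_j$ assigned ``true''. Let $\gamma$ say that exactly one view holds and that $A_j\to Win_{s_j}(B_j,C_j)$ for all $j$. Test whether the formula
\begin{equation}\label{mu formula}
\Big(\nu Y.\,\gamma\wedge\bigwedge_{i\in I}[i]Y\Big)\wedge E\wedge\neg Win_s(F,G)
\end{equation}
is satisfiable for each atom $E\rhd_F G$ assigned ``false'' and each strategy $s$.

A $k$-system falsifying $\phi$ supplies a choice that passes all these tests. Conversely, suppose that a choice passes. Take a model of each formula~(\ref{mu formula}), restrict it to the states reachable from the point of evaluation, and form the disjoint union of the results. In this $k$-system, each $s_j$ is a witness for its atom, and no atom assigned ``false'' has a witness. There are exponentially many tests, each of polynomial size, so the total time is exponential.

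If $k=1$, then there is only one strategy. A maximal path, regarded as a system whose states are its positions, satisfies every atom that is true in the original system. Thus, only such linear systems are needed in each test. Pad a finite path with infinitely many copies of a new letter $\#$. The test then asks for an infinite word over $V\cup\{\#\}$ in which $\#$ is followed only by $\#$, all formulae $A_j\to(B_j\,\mathsf U\,C_j)$ hold at all positions, and $E\wedge\neg(F\,\mathsf U\,G)$ holds at the first position. This is a satisfiability problem of linear temporal logic. The assignments can be enumerated in polynomial space.
\end{proof}

\subsection{Sweepers}

For the lower bounds we use machines that rewrite a word from left to right and branch after each pass.

\begin{definition}
A $k$-sweeper consists of a finite alphabet $\Gamma$, disjoint finite sets of control states $Q_1,\dots,Q_m$ and $Q_{m+1}=\{*\}$, entry states $p_0,\dots,p_{k-1}\in Q_1$, an initial word $u^0\in\Gamma^m$, and a set of rules. A rule of level $i\le m$ is a tuple $(q,x,y,q')\in Q_i\times\Gamma\times\Gamma\times Q_{i+1}$.
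\end{definition}

We say that this rule {\em reads} $x$ and {\em writes} $y$. A {\em configuration} of level $i$ is a pair $(q,u)\in Q_i\times\Gamma^m$. The rule $(q,x,y,q')$ applies to it if $u_i=x$. The result is $(q',u')$, where $u'$ is $u$ with the $i$th letter replaced by $y$.

\begin{definition}
A set $X$ of configurations is safe if
\begin{enumerate}
\item each configuration in $X$ of level at most $m$ has an applicable rule whose result is in $X$,
\item $(*,u)\in X$ implies $(p_j,u)\in X$ for all $j<k$.
\end{enumerate}
The sweeper survives if $(*,u^0)$ belongs to a safe set.
\end{definition}

\begin{lemma}\label{sweeper hard}
Survival of $k$-sweepers is PSPACE-hard for $k=1$ and EXPTIME-hard for each $k\ge 2$.
\end{lemma}
\begin{proof}
Let $k\ge 2$. Every language in EXPTIME is accepted by an alternating Turing machine that uses polynomial space~\cite{cks81}. We may assume that all its computations halt and that each nonhalting configuration has two possibly equal moves, numbered 0 and 1. For a given input, encode the configurations of the machine as words of a fixed polynomial length $m$, with the machine state written in the scanned cell. Let $u^0$ encode the initial configuration.

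A pass from $p_j$ guesses the position of the head, the content of that cell, and a move. It keeps the guess in its control state, checks it on reaching that cell, and rewrites the affected cells. If the machine state is universal, then the move must have number $\min(j,1)$. If it is existential, then either move is allowed. If it is accepting, then the word is copied unchanged. If it is rejecting, or if the guess is wrong, then the pass gets stuck.

This sweeper has polynomial size. By induction on the maximal remaining running time, a configuration encoded by $u$ leads to acceptance if and only if $(*,u)$ belongs to a safe set. For $k=1$, apply the same construction to a deterministic machine that uses polynomial space.
\end{proof}

\subsection{From Sweepers to Formulae}

Fix a $k$-sweeper. Its tape will be stored in unfinished navigation tasks. Writing a letter into a cell starts a task, and reading that letter back completes it.

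\subsubsection{Views}

Set $V$ consists of the {\em branching} view $*$, the {\em dummy} views $d_1,\dots,d_{k-1}$, and the {\em plain} views
$$
start,\qquad e_0,\dots,e_{k-1},\qquad read_\rho\mbox{ and }write_\rho\mbox{ for each rule }\rho.
$$
Let $At(*)=\{*\}$. For any other control state $q$, let $At(q)$ be the set of views $read_\rho$ such that the first component of $\rho$ is $q$.

\subsubsection{Door Atoms}

For each view $v$ that is not a dummy, we define sets $D_0(v),\dots,D_{k-1}(v)$. Let $D_j(*)=\{e_j\}$ for each $j<k$. For a plain view $v$, let $D_j(v)=\{d_j\}$ for $1\le j<k$. Finally, for each $j<k$ and each rule $\rho=(q,x,y,q')$, let
$$
\begin{array}{ll}
D_0(start)=\{*\}, & D_0(e_j)=At(p_j),\\[1mm]
D_0(read_\rho)=\{write_\rho\},\quad & D_0(write_\rho)=At(q').
\end{array}
$$
For each $v$, these $k$ sets are pairwise disjoint and do not contain $v$. The {\em door atoms} are the atoms $v\rhd_v D_j(v)$. Their purpose is to use up all instructions at $v$.

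\subsubsection{Memory Atoms}

For $1\le i\le m$, $x\in\Gamma$, and $j<k$, the {\em memory atom} $M(i,x,j)$ is $A\rhd_B C$, where
\begin{enumerate}
\item $A$ consists of the views $write_\rho$ for the rules of level $i$ that write $x$, together with $start$ if $u^0_i=x$,
\item $B$ consists of all views except for the dummy views, the views $e_l$ with $l\neq j$, and the views $read_\rho$ for the rules of level $i$,
\item $C$ consists of the views $read_\rho$ for the rules of level $i$ that read $x$.
\end{enumerate}
One strategy can follow only one branch at view $*$. This is why each letter is stored in $k$ copies, one for each branch.

Let $\psi$ be the conjunction of all door atoms and all memory atoms.

\begin{lemma}\label{survive to model}
If the sweeper survives, then $\psi$ is true in a $k$-system in which view $start$ is observed.
\end{lemma}
\begin{proof}
Let $X$ be a safe set containing $(*,u^0)$. The instructions are $0,\dots,k-1$. The states are the configurations in $X$ and the auxiliary states described below.

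For each configuration in $X$ of level at most $m$, choose an applicable rule $\rho$ whose result is in $X$, and give the configuration view $read_\rho$. Instruction 0 leads from it to a new state with view $write_\rho$, and from there to the result of the rule.

A configuration $(*,u)\in X$ has view $*$. Instruction $j$ leads from it to a new state with view $e_j$, from which instruction 0 leads to $(p_j,u)$.

Add one state with view $start$, from which instruction 0 leads to $(*,u^0)$. Also add one state for each dummy view. From each state with a plain view, instruction $j\ge 1$ leads to the state with view $d_j$.

The constant strategy $j$ is a witness for $v\rhd_v D_j(v)$. For $M(i,x,j)$, use instruction $j$ at view $*$ and instruction 0 elsewhere. A path from a starting view of this atom follows the sweeper, with $x$ in cell $i$, until the next configuration of level $i$. All views before that configuration are in $B$. The rule chosen for that configuration is applicable, so it reads $x$. Hence, the view of the configuration is in $C$.
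\end{proof}

\begin{lemma}\label{model to survive}
If $\psi$ is true in a $k$-system in which view $start$ is observed, then the sweeper survives.
\end{lemma}
\begin{proof}
Fix a witness for each conjunct of $\psi$. We say that a conjunct $A\rhd_B C$ is {\em active} at a state if its witness wins $(B,C)$ there. In particular, it is active at all states with views in $A$.

Consider a state $w$ whose view $v$ is not a dummy. For $j<k$, let $c_j$ be the instruction used at $v$ by the witness for $v\rhd_v D_j(v)$. Some path from $w$ uses only $c_j$ and stays in view $v$ until it ends in a state with a view in $D_j(v)$. Fix such a path and denote its last state by $w^j$.

\begin{claim}\label{transfer}
Suppose that $M(i,x,j)=A\rhd_B C$ is active at $w$ and $v\notin C$. If $v$ is plain, then this atom is active at $w^0$. If $v=*$, then it is active at $w^j$.
\end{claim}
\noindent{\em Proof of Claim.}
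If $c_l=c_{l'}$, then $v\rhd_v D_{l'}(v)$ is active at $w^l$ by repeated use of Lemma~\ref{step}. By the same lemma, $D_l(v)$ intersects $\{v\}\cup D_{l'}(v)$, and so $l=l'$. Thus, $c_0,\dots,c_{k-1}$ are distinct. They are therefore {\em all} the instructions of the system.

Hence, the witness for $M(i,x,j)$ uses some instruction $c_l$ at $v$. By Lemma~\ref{step}, the atom is active at $w^l$, and the view of $w^l$ is in $B\cup C$. This set contains no dummy view, so $l=0$ if $v$ is plain. It contains $e_l$ only for $l=j$, so $l=j$ if $v=*$. \qed

\medskip
We say that a state $w$ {\em carries} a configuration $(q,u)$ of level $l$ if
\begin{enumerate}
\item $o(w)\in At(q)$,
\item for each $i\le m$, the atom $M(i,u_i,j)$ is active at $w$ for at least one $j$,
\item for each $i<l$, the atom $M(i,u_i,j)$ is active at $w$ for all $j$.
\end{enumerate}
Let $X$ be the set of configurations carried by some state. All atoms $M(i,u^0_i,j)$ are active at a state $w$ with view $start$. By Claim~\ref{transfer}, state $w^0$ carries $(*,u^0)$. It remains to show that $X$ is safe. Let a state $w$ carry a configuration $(q,u)$ of level $l$.

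\noindent{\em Case I:} $l\le m$. Then $o(w)=read_\rho$ for a rule $\rho=(q,x,y,q')$ of level $l$. Some atom $M(l,u_l,j)=A\rhd_B C$ is active at $w$, so $read_\rho\in B\cup C$ by Lemma~\ref{step}. Hence, $x=u_l$, and $\rho$ applies to $(q,u)$.

State $w^0$ has view $write_\rho$, and the view of $(w^0)^0$ is in $At(q')$. For $i\neq l$, each atom $M(i,u_i,j)$ that is active at $w$ is active at $(w^0)^0$ by two applications of Claim~\ref{transfer}. All atoms $M(l,y,j)$ are active at $w^0$, because $write_\rho$ is one of their starting views. They are active at $(w^0)^0$ by the same claim. Therefore, $(w^0)^0$ carries the result of $\rho$.

\noindent{\em Case II:} $l=m+1$. Then $o(w)=*$, and all atoms $M(i,u_i,j)$ are active at $w$. Fix any $j<k$. State $w^j$ has view $e_j$, and the view of $(w^j)^0$ is in $At(p_j)$. By two applications of Claim~\ref{transfer}, the atom $M(i,u_i,j)$ is active at $(w^j)^0$ for each $i$. Therefore, $(w^j)^0$ carries the configuration $(p_j,u)$ of level 1.
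\end{proof}

\subsection{Complexity: The Final Step}

\begin{theorem}\label{bounded theorem}
The $k$-validity problem is PSPACE-complete for $k=1$ and EXPTIME-complete for each fixed $k\ge 2$. Both lower bounds hold already for implications from a conjunction of atoms to an atom.
\end{theorem}
\begin{proof}
The upper bounds are given by Lemma~\ref{membership}. Formula $\psi$ can be computed from a $k$-sweeper in polynomial time. By Lemma~\ref{survive to model} and Lemma~\ref{model to survive}, the formula $\psi\to start\rhd_\varnothing\varnothing$ is $k$-valid if and only if the sweeper does not survive. The lower bounds now follow from Lemma~\ref{sweeper hard}, since both classes are closed under complement.
\end{proof}

\section{Conclusion}\label{conclusion section}

The axioms of Deuser and Naumov describe an agent who has no memory but has a large supply of instructions. Over $n$ views, the supply needed for completeness lies between $2^{n-5}$ and $2^n$. With a fixed number of instructions, different strategies are forced to agree at some views. For two or more instructions, such forced agreement is strong enough to simulate alternating polynomial space.

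We have not determined the exact threshold between the two bounds. We have also not given a proof system for $k$-validity. For $k\ge 2$, the results of Section~\ref{additional section} suggest that a concise one would need new inference rules or a language in which strategies can be named.

\end{document}
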